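\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}

\title{The Angle Determines the Dynamics: a universality theorem for the training of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feature speed formula of Chizat and Netrapalli scales the hyper-parameters of a deep network from one measurement: the angle between the feature updates and the backward pass in the first gradient step. We prove that, in the large width-then-depth limit, this measurement determines the whole training dynamics. Our networks are products of random matrices with general singular value laws, trained directly or through nonlinear perceptron blocks, on any finite dataset. Under a Lindeberg-type condition, the outputs and the kernels of all layers converge, at every step, to the solution of an explicit system of ODEs. The system depends on the initialization only through the initial feature speeds, and different speeds give different limits. For identically distributed layers, the limits are indexed by one angle $\theta\in[0,\pi/2]$. Neural ODEs sit at $0$, and ResNets with branch scale $\Theta(1/\sqrt{\mathrm{depth}})$ fill the interior. The limit at $\pi/2$ is shared by Gaussian networks without skip connections, bottleneck networks and ResNets with larger branches. For linear networks on realizable scalar regression, we also prove global convergence at a depth-independent rate, and show that the cosine of the angle keeps its initial order at all times.
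\end{abstract}

\section{Introduction}

Hyper-parameter (HP) scalings for large neural networks are usually derived from a single step of gradient descent (GD). One asks that the features and the loss move at unit speed at initialization, and hopes that the rest of training follows. Chizat and Netrapalli~\cite{CN} reduced this calculation to an estimate of the \emph{backward-feature angle} (BFA) $\theta_v$, between the velocity of the features at layer $v$ and the negative backward pass. They showed that the BFA stays away from $\pi/2$ in linear ResNets with small branches and degenerates with depth in MLPs. Their FSC scaling compensates for this by dividing the output by the cosine of the last angle.

These estimates concern one input at time zero, and the meaning of the angle for training was left open. Does a network with a compensated degenerate angle have a large-depth limit? Does training repair the angle? Which other properties of the initialization matter?

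In this paper, we show that for a large class of networks no other property matters. Two networks with the same initial feature speeds have the same large-depth training dynamics, even if one has skip connections and the other does not.

\paragraph{Contributions}
\begin{itemize}
\item In Section~\ref{sec:init}, we compute the initial BFA exactly: $\tan^2\theta_v$ is a weighted sum of the spectral variances of the layers (Prop.~\ref{prop:angle}).
\item In Section~\ref{sec:univ}, we state our main result (Thm.~\ref{thm:main}). The profile of initial feature speeds is a complete invariant of the large-depth limit of training. The limit is explicit, comes with an error bound, and holds for any batch size and any fixed number of finite steps.
\item In Section~\ref{sec:exact}, we derive the tool behind this theorem, an exact recursion for the training kernels at infinite width and finite depth (Prop.~\ref{prop:exact}).
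\item In Section~\ref{sec:alltime}, we follow linear networks until convergence (Thm.~\ref{thm:alltime}). The FSC scaling gives global convergence with feature learning, at a rate independent of depth. A degenerate angle is never repaired.
\end{itemize}

\paragraph{Related work}
One-step analyses give the depth dependence of learning rates in MLPs and other architectures~\cite{Jelassi,CN,Wu}. Free probability describes Jacobian spectra, and their universality, at initialization~\cite{PSG,Tarnowski}. Our universality statement is about training.

At fixed depth, infinite-width training from i.i.d.\ weights is described in~\cite{YangHu,BP22} and, for linear networks, in~\cite{CCFF,BP25}. Our Hilbert space model is in the spirit of~\cite{CCFF}. Our matrices $C,D$ play the role of the response functions of~\cite{BP22,BP25}.

Large-depth limits of training have been studied for ResNets with branch scale $1/\sqrt L$~\cite{Bordelon,TP6,BP25,Yao,ZhangHayou} and for mean-field ResNets~\cite{CCM1,CCM2}. Some of these works handle joint width-depth limits, or networks that are nonlinear at initialization, which we do not. All of them concern residual layers close to the identity. We treat general spectra, include the case where dynamical isometry fails, and determine which initializations share a limit.

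Global convergence of deep linear networks is known in the kernel regime~\cite{DuHu,HXP}, at fixed depth with feature learning~\cite{CCFF}, and for small residual initializations~\cite{MC}. Thm.~\ref{thm:alltime} is uniform in depth and needs neither small labels nor a well-conditioned Jacobian.

The centering used in Section~\ref{sec:exact} is a matrix version of subordination in free probability~\cite{Haagerup,Biane}, and resembles the Onsager correction of~\cite{VAMP}. Our norm bound follows the method of Kargin~\cite{Kargin}. Gradient inequalities that degrade with the distance travelled were used for ResNets in~\cite{BPV}.

\paragraph{Notations}
On $\RR^m$ we use $\langle f,g\rangle=f^\top g/m$ and the associated root mean-square norm $\|\cdot\|$. On spaces of fixed dimension, $|\cdot|$ is the Euclidean norm. We write $[a:b]=\{a,\dots,b\}$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on the depth.

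\section{The backward-feature angle at initialization}\label{sec:init}

\subsection{Architectures and assumptions}
Fix inputs $x_1,\dots,x_n\in\RR^d$ and an output multiplier $\alpha\ge1$. Put $\rho=1/\alpha$ and $h=1/L$. The network is
\begin{equation}\label{eq:net}
f_0=W_{\rm in}x,\qquad f_\ell=A_\ell f_{\ell-1}+\rho h\,\Phi_\ell(f_{\ell-1}),\qquad y=\frac{\alpha}{m}W_{\rm out}^\top f_L\in\RR^k .
\end{equation}
The matrices $W_{\rm in},W_{\rm out}$ have independent standard Gaussian entries and are frozen. The objective is $\Ll=\mathrm{loss}(y_1,\dots,y_n)$, where $\nabla\mathrm{loss}$ is locally Lipschitz. We write $r_i=\nabla_{y_i}\mathrm{loss}$ and normalize the backward pass as $b_{\ell,i}=\frac m\alpha\nabla_{f_{\ell,i}}\Ll$, so that $b_{L,i}=W_{\rm out}r_i$.

We consider two kinds of blocks $\Phi_\ell$, trained by GD with step $\tau$. In the updates below, $f_i=f_{\ell-1,i}$ and $b_i=b_{\ell,i}$.
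\begin{itemize}
\item \textbf{Linear.} $\Phi_\ell(f)=U_\ell f$, with $U_\ell=0$ initially and $U_\ell\leftarrow U_\ell-\tau\sum_ib_i\langle f_i,\cdot\rangle$. This is ordinary GD on a deep linear network with initial weights $A_\ell$ and learning rate $\tau/(\alpha^2L)$.
\item \textbf{Perceptron.} $\Phi_\ell(f)=\E[\bar u\,\sigma(\langle u,f\rangle)]$, a mean-field two-layer perceptron with both layers trained. Initially $u,\bar u$ are independent standard Gaussian vectors of $(\RR^m,\langle\cdot,\cdot\rangle)$, and
\[
u\leftarrow u-\tau\sum_i\sigma'(\langle u,f_i\rangle)\langle\bar u,b_i\rangle f_i,\qquad
\bar u\leftarrow\bar u-\tau\sum_i\sigma(\langle u,f_i\rangle)b_i .
\]
The activation $\sigma\not\equiv0$ is smooth and each of its derivatives is bounded (for instance tanh, softplus or GELU).
\end{itemize}
Both blocks vanish at time zero. With perceptron blocks, the network becomes nonlinear during training. We call $(A_\ell)$ the \emph{backbone} and assume the following.
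\begin{itemize}
\item[(H1)] The $A_\ell$ are independent of each other and of $W_{\rm in},W_{\rm out}$. The law of $A_\ell^\top A_\ell$ is invariant under orthogonal conjugation. As $m\to\infty$, its norm is bounded with probability tending to one, and its spectral distribution converges in probability to a law $\mu_\ell$ of mean $1$.
\end{itemize}
Let $\gamma_\ell$ be the variance of $\mu_\ell$. Let $\delta$ be the largest value of $|\lambda-1|$ on the supports of $\mu_1,\dots,\mu_L$. Then $\gamma_\ell\le\delta^2$, and also $\gamma_\ell=\int\lambda(\lambda-1)\,d\mu_\ell\le\delta$.
\begin{itemize}
\item[(H2)] For a fixed constant $M$, we have $\gamma_\ell\le M\alpha^2/L$ for all $\ell$, and $\delta\le M\alpha^2$.
\end{itemize}
The Lindeberg-type condition will be $\delta/\alpha^2\to0$.

The main example is $A_\ell=\sqrt{1-\beta^2}\,I+\beta W_\ell$, where $W_\ell$ has i.i.d.\ $\mathcal N(0,1/m)$ entries and $\beta\in[0,1]$. It has $\gamma_\ell=2\beta^2-\beta^4$ and $\delta\le7\beta$. With linear blocks, this is the linear ResNet of~\cite{CN}, and an MLP when $\beta=1$.

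\subsection{The infinite-width network}
Fix a horizon $T$. We stack the vectors $f_{\ell,i}(t)$ into a column $f_\ell$ indexed by $(t,i)\in[0:T]\times[1:n]$, and likewise for $b_\ell,y,r$. A matrix on this index set is \emph{causal} if its entry $((t,i),(s,j))$ vanishes for $s>t$, and \emph{strictly causal} if it vanishes for $s\ge t$. The \emph{observables} are the outputs $y$ and the kernels
\[
F_\ell=(\langle f_{\ell,p},f_{\ell,q}\rangle)_{p,q},\qquad
B_\ell=(\langle b_{\ell,p},b_{\ell,q}\rangle)_{p,q},\qquad
X_\ell=\alpha(\langle f_{\ell,p},b_{\ell,q}\rangle)_{p,q}.
\]
They determine the size of every feature update and $\alpha$ times the cosine of its angle with the backward pass. Test inputs are included by letting the loss ignore them.

\begin{lemma}\label{lem:form}
For both blocks, training takes the form
\begin{equation}\label{eq:stack}
f_\ell=A_\ell f_{\ell-1}+\rho hP_\ell b_\ell,\qquad
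b_{\ell-1}=A_\ell^\top b_\ell+\rho hQ_\ell f_{\ell-1},
\end{equation}
where $P_\ell=P(F_{\ell-1},B_\ell)$ is strictly causal and $Q_\ell=Q(F_{\ell-1},B_\ell)$ is causal. The maps $P,Q$ do not depend on $m,L,\alpha$ or the backbone, and have the following properties.
\begin{itemize}
\item[(a)] They are locally Lipschitz on pairs of psd matrices.
\item[(b)] The rows of time $t$ of $P$ depend only on $F$ up to time $t$ and $B$ up to time $t-1$. Those of $Q$ depend only on $F,B$ up to time $t$.
\item[(c)] These rows are respectively $O(1+\max_i\|f_{\ell-1,i}(t)\|)$ and $O(1+\max_i\|b_{\ell,i}(t)\|)$, with constants depending on a bound on the earlier forward and backward passes.
\end{itemize}
\end{lemma}
For linear blocks, summing the updates shows that $P$ and $Q$ are the strictly causal parts of $-\tau F$ and $-\tau B$. The perceptron case is treated in App.~\ref{app}.

\begin{lemma}\label{lem:width}
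Assume (H1). There are freely independent operators $a_1,\dots,a_L$ in an algebra with tracial state $\tr$, such that $a_\ell^*a_\ell$ has law $\mu_\ell$ and $\tr[a_\ell(a_\ell^*a_\ell)^j]=0$ for all $j\ge0$, with the following property. As $m\to\infty$, the observables converge in probability to those of~\eqref{eq:stack} run in $\Hh=L^2(\tr)^{d+k}$. There, $A_\ell$ is left multiplication by $a_\ell$, and the columns of $W_{\rm in},W_{\rm out}$ are the units of the $d+k$ copies of $L^2(\tr)$.
\end{lemma}
\begin{proof}
Let $O_0,\dots,O_L$ be independent Haar orthogonal matrices. Replace $A_\ell$ by $O_\ell A_\ell O_{\ell-1}^\top$, $W_{\rm in}$ by $O_0W_{\rm in}$ and $W_{\rm out}$ by $O_LW_{\rm out}$. By~\eqref{eq:stack}, the observables do not change. Given the matrices of lower index, the new $A_\ell$ is left-invariant and its Gram matrix has the original law. So the new matrices are independent, and the $A_\ell$ are bi-invariant.

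Independent Haar orthogonal matrices are asymptotically $*$-free from each other and from independent bounded matrices with a limit distribution~\cite{V91,CS}. Hence $(A_\ell)$ converges in $*$-distribution to a family $(a_\ell)$ as stated. For a word $w$ and columns $e,e'$ of $(W_{\rm in},W_{\rm out})$, Chebyshev's inequality gives $\langle e,w(A)e'\rangle\to1_{e=e'}\tr w(a)$.

Every computed vector is a combination of finitely many vectors $w(A)e$, with coefficients that are continuous functions of earlier inner products. The claim follows by induction along the computation.
\end{proof}
The same argument applies to feature velocities. From now on we work in $\Hh$ and write $J_{v,\ell}=a_v\cdots a_{\ell+1}$. By freeness, $\tr(J_{v,\ell}^*J_{v,\ell})=1$.

\subsection{An exact formula for the BFA}
Take one input $x\ne0$ and $|r|=1$, and let $\theta_v$ be the angle between $\dot f_v$ and $-b_v$ at initialization. The \emph{sensitivity} $S_v$ is the ratio of $\|\dot f_v\|$ to the loss decay due to the first $v$ layers. The feature speed formula~\cite[Thm.~2.1]{CN} states that $S_v=1/(\alpha\cos\theta_v)$.

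\begin{proposition}\label{prop:angle}
Under (H1), for both blocks,
$\displaystyle \tan^2\theta_v=\sum_{\ell=1}^v\gamma_\ell\Big(\frac{\ell-1}{v}\Big)^2 .$
\end{proposition}
\begin{proof}
At initialization $\|f_{\ell-1}\|=|x|$, so $\dot\Phi_\ell(f_{\ell-1})$ is the same negative multiple of $b_\ell$ at every layer. Thus $-\dot f_v$ is a positive multiple of $K_vb_v$, where $K_0=0$ and $K_v=a_vK_{v-1}a_v^*+1$. Since $K_v$ is free from $J_{L,v}$, we get $\cos^2\theta_v=(\tr K_v)^2/\tr K_v^2$, as in~\cite{CN}. Freeness also gives $\tr K_v=v$ and
\[
\tr(a_vK_{v-1}a_v^*)^2=\tr K_{v-1}^2+\gamma_v(\tr K_{v-1})^2 .
\]
So the variance of $K_v$ exceeds that of $K_{v-1}$ by $\gamma_v(v-1)^2$.
\end{proof}
For the linear ResNet with $\beta=c/\sqrt L$, this gives $\cos\theta_L\to(1+2c^2/3)^{-1/2}$. The decay is $c^{-1}$, whereas $c^{-1/2}$ was suggested numerically in~\cite{CN} for the ReLU version.

\section{Universality of the large-depth limit}\label{sec:univ}

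\subsection{The limit system}
The limit has two parameters: a number $\rho\in[0,1]$ and a measurable function $\nu:[0,1]\to[0,M]$. Its unknowns are four matrix functions of the relative depth $z\in[0,1]$: a strictly causal $C$, a causal $D$, and psd matrices $\hat F,\hat B$. Set $N=(I-\rho^2CD)^{-1}$ and $\bar N=(I-\rho^2DC)^{-1}$. These inverses are polynomials, because strictly causal matrices are nilpotent. The kernels are
\begin{equation}\label{eq:obs}
\begin{gathered}
F=N(\hat F+\rho^2C\hat BC^\top)N^\top,\qquad
B=\bar N(\hat B+\rho^2D\hat FD^\top)\bar N^\top,\\
X=N(\hat FD^\top+C\hat B)\bar N^\top .
\end{gathered}
\end{equation}
With $P=P(F,B)$ and $Q=Q(F,B)$, the equations are
\begin{equation}\label{eq:ode}
\begin{aligned}
C'&=P+\Lambda C,& \hat F'&=\Lambda\hat F+\hat F\Lambda^\top+\nu\,CBC^\top,& \Lambda&=\rho^2CQ+\nu NCD,\\
-D'&=Q+\bar\Lambda D,& -\hat B'&=\bar\Lambda\hat B+\hat B\bar\Lambda^\top+\nu\,DFD^\top,& \bar\Lambda&=\rho^2DP+\nu\bar NDC.
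\end{aligned}
\end{equation}
The boundary conditions and the outputs are
\begin{equation}\label{eq:bc}
\begin{gathered}
C(0)=0,\qquad \hat F(0)_{(t,i),(s,j)}=x_i^\top x_j,\qquad D(1)=0,\qquad \hat B(1)=rr^\top,\\
y=C(1)r,\qquad r(t)=\nabla\mathrm{loss}(y(t)).
\end{gathered}
\end{equation}

\begin{theorem}[Universality]\label{thm:main}
Fix the block, the data, the loss, $\tau$, $T$ and $M$.
\begin{itemize}
\item[(i)] For all parameters $(\bar\rho,\nu)$, the system~\eqref{eq:obs}--\eqref{eq:bc} with $\rho=\bar\rho$ has a unique absolutely continuous solution.
\item[(ii)] Under (H1-2), the infinite-width observables at layer $\ell$ differ from those of this solution at $z=\ell/L$, uniformly in $\ell$, by
\[
O\Big(\frac1L+\frac{\delta}{\alpha^2}+\Big|\frac1{\alpha^2}-\bar\rho^2\Big|+\max_{v\le L}\Big|\sum_{j\le v}\frac{\gamma_j}{\alpha^2}-\int_0^{v/L}\nu\Big|\Big).
\]
\item[(iii)] Consider a sequence of networks satisfying (H1-2), with $L\to\infty$ and $\delta/\alpha^2\to0$. Suppose that the initial sensitivities converge: $S_{\lceil zL\rceil}\to S(z)$ for $z\in(0,1]$. Then
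\begin{equation}\label{eq:profile}
S(z)^2=\bar\rho^2+\frac1{z^2}\int_0^zs^2\nu(s)\,ds
\end{equation}
for a unique pair $(\bar\rho,\nu)$, and all observables converge to those of the system with these parameters.
\item[(iv)] Conversely, for one input $x\neq0$, $r(0)\ne0$ and small $\tau>0$, the limit observables after one step determine $S$.
\end{itemize}
\end{theorem}
The proof combines Prop.~\ref{prop:exact} below with estimates that are uniform in depth. It is given in App.~\ref{app}.

\subsection{Consequences for HP scalings}
Suppose that all layers have the same law, that $L\ge2$, and make the FSC choice $\alpha=1/\cos\theta_L$. Prop.~\ref{prop:angle} gives $\gamma L/\alpha^2=3\sin^2\theta_L+O(1/L)$. So, up to an error $O(1/L+\delta/\alpha^2)$, training follows~\eqref{eq:ode} with
\[
\bar\rho=\cos\theta_L,\qquad \nu\equiv3\sin^2\theta_L .
\]
For the ResNet backbone, this error is $O(L^{-1/2})$ uniformly over $\beta\in[0,1]$. Table~\ref{tab} lists some examples.

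\begin{table}[h]
\centering
\caption{Backbones and their limits. The learning rate is that of linear blocks. It applies to $W_\ell$ for ResNets and to the whole layer matrix otherwise.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
\hline
Backbone & $\alpha^2\sim$ & learning rate & $\lim\theta_L$\\ \hline\hline
identity or orthogonal & $1$ & $\tau/L$ & $0$\\
ResNet, $\beta=c/\sqrt L$ & $1+2c^2/3$ & $\tau/(\alpha c)^2$ & $\arctan(c\sqrt{2/3})$\\
ResNet, $L^{-1/2}\ll\beta\ll1$ & $2\beta^2L/3$ & $3\tau/(2\beta^4L^2)$ & $\pi/2$\\
Gaussian, $\beta=1$ & $L/3$ & $3\tau/L^2$ & $\pi/2$\\
$q^{-1/2}\times$ projection of rank $qm$ & $\frac{(1-q)L}{3q}$ & $\frac{3q\tau}{(1-q)L^2}$ & $\pi/2$\\ \hline
\end{tabular}
\end{table}

The last three rows have the same limit. The constants in (ii) are uniform for bounded $\tau$. Hence the loss after $T$ steps, as a function of $\tau$, transfers across depths and across these architectures.

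The limit at $\pi/2$ is not a kernel regime. Take linear blocks, one unit input and a linear loss with $|r|=1$. After one step,~\eqref{eq:ode} gives $F_{11}=1+\tau^2z^3$ and $B_{11}=1+\tau^2(1-z)^3$. The tangent kernel $\int_0^1F_{tt}B_{tt}\,dz$ has moved from $1$ to $1+\tau^2/2+\tau^4/140$.

\section{An exact recursion at finite depth}\label{sec:exact}
After a few steps, $f_\ell$ depends on the layers above it as well as those below. We subtract a combination of backward vectors chosen so that the remainder behaves as if it were independent of the next layer.

Let $\Aa_\ell$ be the unital $*$-algebra generated by $a_\ell$, and $\Aa_\ell^\circ$ its elements of trace zero. Let $\Hh_0$ and $\Hh_{L+1}$ be the spans of the columns of $W_{\rm in}$ and of $W_{\rm out}$. For $\ell\in[1:L]$, let $\Hh_\ell$ be the span of the vectors $w_1\cdots w_pe$, where $e$ is any such column, $p\ge1$, $w_j\in\Aa^\circ_{\ell_j}$, $\ell_1=\ell$ and $\ell_j\ne\ell_{j+1}$.

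By the definition of freeness, these $L+2$ spaces are mutually orthogonal. Moreover $\Aa_\ell^\circ\Hh_j\subset\Hh_\ell$ for $j\ne\ell$. Therefore
\begin{equation}\label{eq:factor}
\langle g,wg'\rangle=\tr(w)\langle g,g'\rangle\qquad\text{for }w\in\Aa_\ell,\quad g,g'\in\textstyle\bigoplus_{j\ne\ell}\Hh_j .
\end{equation}

For a nilpotent matrix $Z$, and with $\E$ the expectation over $\lambda\sim\mu_\ell$, define the polynomials
\[
\Xi_\lambda(Z)=(I-\lambda Z)^{-1}\big(\E(I-\lambda Z)^{-1}\big)^{-1},\qquad \chi(Z)=\E[\lambda\Xi_\lambda(Z)].
\]
Given $C_{\ell-1}$ and $D_\ell$, we abbreviate
\begin{align*}
V&=(I-\rho^2hC_{\ell-1}Q_\ell)^{-1},&\tilde C&=VC_{\ell-1},&Z&=\rho^2\tilde C\tilde D,\\
\bar V&=(I-\rho^2hD_\ell P_\ell)^{-1},&\tilde D&=\bar VD_\ell,&\bar Z&=\rho^2\tilde D\tilde C.
\end{align*}

\begin{proposition}\label{prop:exact}
Assume (H1). There are unique strictly causal $C_\ell$ and causal $D_\ell$ with $C_0=D_L=0$ and
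\begin{equation}\label{eq:CD}
C_\ell=hP_\ell+\chi(Z)\tilde C,\qquad D_{\ell-1}=hQ_\ell+\chi(\bar Z)\tilde D .
\end{equation}
The Gram matrices $\hat F_\ell,\hat B_\ell$ of $\hat f_\ell=f_\ell-\rho C_\ell b_\ell$ and $\hat b_\ell=b_\ell-\rho D_\ell f_\ell$ satisfy
\begin{equation}\label{eq:gram}
\begin{aligned}
\hat F_\ell&=\E\big[\lambda\,\Xi_\lambda(Z)V\hat F_{\ell-1}V^\top\Xi_\lambda(Z)^\top\big]+\rho^2\E\big[R_\lambda\hat B_\ell R_\lambda^\top\big],\\
\hat B_{\ell-1}&=\E\big[\lambda\,\Xi_\lambda(\bar Z)\bar V\hat B_\ell\bar V^\top\Xi_\lambda(\bar Z)^\top\big]+\rho^2\E\big[\bar R_\lambda\hat F_{\ell-1}\bar R_\lambda^\top\big],
\end{aligned}
\end{equation}
where $R_\lambda=(\lambda\Xi_\lambda(Z)-\chi(Z))\tilde C\bar V$ and $\bar R_\lambda=(\lambda\Xi_\lambda(\bar Z)-\chi(\bar Z))\tilde DV$. The relations~\eqref{eq:obs} hold at every layer, and~\eqref{eq:bc} holds at layers $0$ and $L$.
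\end{proposition}
\begin{proof}
Call $t-s$ the \emph{lag} of an entry. Since $\chi(0)=I$, every monomial in the expression~\eqref{eq:CD} for $C_\ell-C_{\ell-1}-hP_\ell$ contains two factors $C_{\ell-1}$. Every monomial in that for $D_{\ell-1}-D_\ell-hQ_\ell$ contains a factor $C_{\ell-1}$ or $P_\ell$. So the entries of $C$ of lag $j$ are sums, over the layers, of terms involving only smaller lags of $C$ and $D$. Those of $D$ involve lags at most $j$ of $C$ and smaller lags of $D$. Existence and uniqueness follow by induction on $j$.

Substituting~\eqref{eq:stack} into the definitions of $\hat f_{\ell-1}$ and $\hat b_\ell$ gives, with $a=a_\ell$,
\[
f_{\ell-1}=V\hat f_{\ell-1}+\rho\tilde Ca^*b_\ell,\qquad b_\ell=\bar V\hat b_\ell+\rho\tilde Daf_{\ell-1}.
\]
Hence $f_{\ell-1}=(I-a^*aZ)^{-1}(V\hat f_{\ell-1}+\rho\tilde C\bar Va^*\hat b_\ell)$. By~\eqref{eq:CD},
\[
\hat f_\ell=af_{\ell-1}-\rho\chi(Z)\tilde Cb_\ell=(I-\chi(Z)Z)af_{\ell-1}-\rho\chi(Z)\tilde C\bar V\hat b_\ell .
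\]
Taking the expectation of $(I-\lambda Z)\Xi_\lambda(Z)$ shows that $I-\chi(Z)Z=(\E(I-\lambda Z)^{-1})^{-1}$. We obtain the first of the following identities, and the second is symmetric:
\begin{equation}\label{eq:scatter}
\hat f_\ell=a\,\Xi_{a^*a}(Z)V\hat f_{\ell-1}+\rho R_{aa^*}\hat b_\ell,\qquad
\hat b_{\ell-1}=a^*\Xi_{aa^*}(\bar Z)\bar V\hat b_\ell+\rho\bar R_{a^*a}\hat f_{\ell-1}.
\end{equation}

All four coefficients are causal matrices with entries in $\Aa_\ell^\circ$, by Lem.~\ref{lem:width} and the definition of $\chi$. Moreover, $R_{aa^*}$ is strictly causal. The entries of $\hat f_0=f_0$ lie in $\Hh_0$, and those of $\hat b_L=b_L$ in $\Hh_{L+1}$. By induction along the successive forward and backward passes, the entries of $\hat f_\ell$ lie in $\Hh_\ell$ and those of $\hat b_\ell$ in $\Hh_{\ell+1}$.

Now~\eqref{eq:factor} turns~\eqref{eq:scatter} into~\eqref{eq:gram}. We also have
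\[
f_\ell=N(\hat f_\ell+\rho C_\ell\hat b_\ell),\qquad b_\ell=\bar N(\hat b_\ell+\rho D_\ell\hat f_\ell),\qquad \hat f_\ell\perp\hat b_\ell,
\]
which gives~\eqref{eq:obs}. Finally $f_L=\hat f_L+\rho C_Lb_L$ and $\hat f_L\perp\Hh_{L+1}$, so $y=C_Lr$.
\end{proof}
Universality comes from expanding this recursion. The $j$-th central moment of $\mu_\ell$ enters with a factor at most $\rho^{2j-2}$. Its contribution is therefore at most $(\delta/\alpha^2)^{j-2}$ times the order of that of the variance.

\section{The BFA at all training times}\label{sec:alltime}
We now consider linear blocks, $k=1$ and $\Ll=\frac12\sum_i(y_i-y_i^*)^2$. The inputs are arbitrary. The labels $y_i^*$ are a linear function of the inputs, of any size, and not all zero. Let $\theta_L(t)$ be the angle between $(\dot f_{L,i})_i$ and $(-b_{L,i})_i$ at step $t$. The symbol $\theta_L$ still denotes the angle of Prop.~\ref{prop:angle}.

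\begin{theorem}\label{thm:alltime}
Assume (H1) with $\mu_1=\dots=\mu_L$, $L\ge2$, $\delta\le\delta_0$ and $\alpha=1/\cos\theta_L$. There are $\tau_0,c>0$, depending only on the data and $\delta_0$, such that for $0<\tau\le\tau_0$ the infinite-width network satisfies:
\begin{itemize}
\item[(i)] $\Ll(t)\le(1-c\tau)^t\Ll(0)$ and $\|f_{\ell,i}(t)\|\le1/c$ for all $t,\ell,i$;
\item[(ii)] $c\le\cos\theta_L(t)/\cos\theta_L\le1/c$ for all $t$ with $\Ll(t)>0$;
\item[(iii)] the features converge, and $\max_i\|f_{L,i}(\infty)-f_{L,i}(0)\|\ge c$.
\end{itemize}
For such networks, the convergence in Thm.~\ref{thm:main}(iii) is uniform over all training times.
\end{theorem}
In particular, a Gaussian linear MLP keeps $\cos\theta_L(t)\asymp L^{-1/2}$ forever. Yet it fits the data, with feature learning, in a number of steps independent of $L$.

The proof rests on two inequalities that improve on Cauchy--Schwarz by a factor as large as $\alpha$. The first prevents the backward pass from vanishing in the early layers. The second shows that the output cannot change unless the features do. Write $\gamma=\gamma_\ell$ and $e=W_{\rm out}$.

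\begin{lemma}\label{lem:two}
Under the assumptions of Thm.~\ref{thm:alltime}, the following hold with constants depending only on $\delta_0$.
\begin{itemize}
\item[(a)] For all $g\in\Hh$, $x\in\RR^d$ and $v\in[1:L]$,
\[
\langle g,J_{v,0}W_{\rm in}x\rangle^2\lesssim\frac{|x|^2}{v+\gamma v^2}\sum_{\ell=1}^v\|J_{v,\ell}^*g\|^2 .
\]
\item[(b)] For each $\epsilon>0$ there is $M_\epsilon$ such that every vector $g=\rho h\sum_{\ell=1}^LJ_{L,\ell}\zeta_\ell$ satisfies
\[
\alpha|\langle e,g\rangle|\le\epsilon\Big(h\sum_\ell\|\zeta_\ell\|^2\Big)^{1/2}+M_\epsilon\|g\| .
\]
\end{itemize}
\end{lemma}
Both statements are proved in App.~\ref{app}.

\section{Conclusion}
For the networks~\eqref{eq:net}, the sensitivities given by the feature speed formula at initialization classify the large-depth limits of training. This justifies deriving HP scalings from one step in this class, and it explains what the BFA measures.

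The results have four limitations. The networks are linear at initialization, so ReLU MLPs with i.i.d.\ weights are not covered. The width tends to infinity before the depth. The input and output matrices are frozen. The all-time theorem is restricted to linear blocks and scalar outputs. For networks that are nonlinear at initialization, it remains open which invariants must be added to the angle.

\appendix
\section{Deferred proofs}\label{app}

\subsection{Perceptron blocks}
\begin{proof}[Proof of Lem.~\ref{lem:form}]
For $p=(t,i)$ and $q=(s,j)$, write $q<p$ if $s<t$. Set $\pi_p=\langle u(t),f_{\ell-1,p}\rangle$ and $\bar\pi_p=\langle\bar u(t),b_{\ell,p}\rangle$, as well as $\phi_p=\sigma(\pi_p)$ and $\bar\phi_p=\sigma'(\pi_p)\bar\pi_p$. Summing the updates gives
\[
\pi_p=\xi_p-\tau\sum_{q<p}F_{pq}\bar\phi_q,\qquad \bar\pi_p=\bar\xi_p-\tau\sum_{q<p}B_{pq}\phi_q,
\]
where $\xi\sim\mathcal N(0,F)$ and $\bar\xi\sim\mathcal N(0,B)$ are independent. The block contributes $\E[\bar u(t)\phi_p]$ to the forward pass and $\E[u(t)\bar\phi_p]$ to the backward pass. Gaussian integration by parts yields~\eqref{eq:stack} with
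\[
P_{pq}=\E\Big[\frac{\partial\phi_p}{\partial\bar\xi_q}\Big]-\tau1_{q<p}\E[\phi_p\phi_q],\qquad
Q_{pq}=\E\Big[\frac{\partial\bar\phi_p}{\partial\xi_q}\Big]-\tau1_{q<p}\E[\bar\phi_p\bar\phi_q].
\]
Causality and (b) can be read from the recursion.

The integrands are smooth in $(\xi,\bar\xi,F,B)$, with derivatives of polynomial growth. Along a segment of covariances, the derivative of a Gaussian expectation is half the expected Hessian paired with the increment of the covariance. This proves (a).

Finally, $\pi_p$ is linear in $(\xi_p,(F_{pq})_{q<p})$, whose moments scale as $O(\sqrt{F_{pp}})$. The same holds for $\bar\pi_p$ and $B$. Since $\sigma'$ and $\sigma''$ are bounded, (c) follows.
\end{proof}

\subsection{Products of free operators}
For a nonzero psd operator $H$, let $\psi_H(z)=\tr[zH(1-zH)^{-1}]$. Its $S$-transform is $\mathcal S_H(w)=(1+w)\psi_H^{-1}(w)/w$. We use the following facts~\cite{V87,BV}.
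\begin{itemize}
\item $\mathcal S_H$ is defined near $0$ and on the interval $\psi_H((-\infty,0))\subset(-1,0)$, where it is nonincreasing.
\item If $a$ is $*$-free from $H$, then $\mathcal S_{a^*Ha}=\mathcal S_{a^*a}\mathcal S_H$, near $0$ and on the interval of definition of the left-hand side.
\end{itemize}

\begin{lemma}\label{lem:norm}
There is an absolute constant $c_0\in(0,1/2)$ such that $1/\mathcal S_{\mu_\ell}$ is analytic for $|w|\le c_0/(1+\delta)$, and satisfies there
\begin{equation}\label{eq:S}
|1/\mathcal S_{\mu_\ell}(w)-1-\gamma_\ell w|\le\gamma_\ell|w|/2 .
\end{equation}
Moreover, $\|J_{v,\ell}\|^2\lesssim1+\delta+\sum_{j=\ell+1}^v\gamma_j$, with an absolute constant.
\end{lemma}
\begin{proof}
Put $\bar\lambda=\lambda-1$ and $u=z/(1-z)$. For $|u|\le1/(2+2\delta)$,
\[
\psi_{\mu_\ell}(z)=u+(1+u)u^2\,\E\frac{\bar\lambda^2}{1-\bar\lambda u}=u+\gamma_\ell u^2\big(1+O((1+\delta)|u|)\big).
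\]
Since $\gamma_\ell\le\delta$, Rouch\'e's theorem gives an analytic inverse $u(w)$ on the stated disc, with $|u|\le2|w|$. It satisfies $w/u=1+\gamma_\ell w(1+O((1+\delta)|w|))$. Now $1/\mathcal S_{\mu_\ell}=\frac wu\cdot\frac{1+u}{1+w}$, and the last factor is $1+O(\gamma_\ell|w|^2)$. This proves~\eqref{eq:S} for small $c_0$.

Let $\varphi(w)=(1+w)\prod_{j=\ell+1}^v\mathcal S_{\mu_j}(w)^{-1}$. By Lagrange inversion, $p\tr(J_{v,\ell}^*J_{v,\ell})^p$ is the coefficient of $w^{p-1}$ in $\varphi^p$. By~\eqref{eq:S}, $\varphi$ is bounded by an absolute constant on the circle $|w|=c_0/(1+\delta+\sum_j\gamma_j)$. Apply Cauchy's estimate, take $p$-th roots and let $p\to\infty$.
\end{proof}

\subsection{The large-depth limit}
\begin{proof}[Proof of Thm.~\ref{thm:main}]
Put $\nu_\ell=\rho^2\gamma_\ell\le Mh$ and $\varepsilon=h+\rho^2\delta\le1+M$.

\emph{Step 1: uniform bounds.} Lem.~\ref{lem:norm} and (H2) give $\rho\|J_{v,\ell}\|\lesssim1$. We have
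\[
f_v=J_{v,0}f_0+\rho h\sum_{\ell\le v}J_{v,\ell}P_\ell b_\ell,\qquad \|J_{v,0}f_{0,i}\|=|x_i| .
\]
Suppose that all passes before time $t$ are bounded. Lem.~\ref{lem:form}(c) and Gr\"onwall's lemma then bound the forward pass at time $t$.

A column $e$ of $W_{\rm out}$ is orthogonal to $J_{L,0}f_0$, and $\|J_{L,\ell}^*e\|=1$. So the output $\alpha\langle e,f_L\rangle=h\sum_\ell\langle J_{L,\ell}^*e,P_\ell b_\ell\rangle$ is bounded at time $t$, and so is $r(t)$. The same Gr\"onwall argument now bounds the backward pass at time $t$. By induction, $F_\ell,B_\ell,P_\ell,Q_\ell$ are $O(1)$.

With $\bar\lambda=\lambda-1$ and $G=\tilde C\tilde D(I-Z)^{-1}$, we can write
\begin{equation}\label{eq:Xi}
\Xi_\lambda(Z)=(I-\rho^2\bar\lambda G)^{-1}\big(\E(I-\rho^2\bar\lambda G)^{-1}\big)^{-1},\qquad \chi(Z)-I=\E[\bar\lambda\,\Xi_\lambda(Z)].
\end{equation}
For $j\ge1$ we have $\rho^{2j}\E|\bar\lambda|^{j+1}\le\nu_\ell\varepsilon^{j-1}$. So $\chi(Z)-I$ is a polynomial in $G$ with coefficients $O(h)$. The increments of $C$ and $D$ in~\eqref{eq:CD} are therefore polynomials of bounded degree with coefficients $O(h)$. The induction on lags in Prop.~\ref{prop:exact} shows that $C_\ell,D_\ell=O(1)$. Then $\hat F_\ell,\hat B_\ell=O(1)$ by their definition.

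\emph{Step 2: consistency.} Write $\Xi_\lambda(Z)=I+\Delta_\lambda$, so that $\E\Delta_\lambda=0$. By~\eqref{eq:Xi}, $\Delta_\lambda=\rho^2\bar\lambda G+O(\rho^4(\bar\lambda^2+\gamma_\ell))$. With errors measured in $L^2(\mu_\ell)$, this gives
\[
\Delta_\lambda=\rho^2\bar\lambda G+O(\rho^2\varepsilon\sqrt{\gamma_\ell}),\qquad \bar\lambda\Delta_\lambda=O(\varepsilon\sqrt{\gamma_\ell}),
\]
and thus $\lambda\Xi_\lambda-\chi=\bar\lambda(I+\rho^2G)+O(\varepsilon\sqrt{\gamma_\ell})$. For any bounded matrix $H$, the following then hold up to errors $O(h\varepsilon)$:
\begin{align*}
\chi&\approx I+\nu_\ell G,\\
\E[\lambda\Xi_\lambda H\Xi_\lambda^\top]&\approx H+\nu_\ell(GH+HG^\top+\rho^2GHG^\top),\\
\rho^2\E[(\lambda\Xi_\lambda-\chi)H(\lambda\Xi_\lambda-\chi)^\top]&\approx\nu_\ell(I+\rho^2G)H(I+\rho^2G)^\top .
\end{align*}
Also $V=I+\rho^2hC_{\ell-1}Q_\ell+O(h^2)$, and the barred quantities expand in the same way.

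So $Y_\ell=(C_\ell,\hat F_\ell,D_\ell,\hat B_\ell)$ has increments $O(h)$. Inside terms of order $h$, we may identify the layers $\ell-1$ and $\ell$, replace $G$ by $NCD$, and replace $I+\rho^2G$ by $N$. Since $NC=C\bar N$, we have
\[
\rho^2(NCD)\hat F(NCD)^\top+NC\hat BC^\top N^\top=CBC^\top .
\]
Write~\eqref{eq:ode} as $Y'=\mathcal V_0(Y)+\nu\mathcal V_1(Y)$. Then~\eqref{eq:CD} and~\eqref{eq:gram} become
\begin{equation}\label{eq:euler}
Y_\ell-Y_{\ell-1}=h\mathcal V_0(Y_\ell)+\nu_\ell\mathcal V_1(Y_\ell)+O(h\varepsilon).
\end{equation}
The same holds with $Y_{\ell-1}$ on the right. The fields $\mathcal V_0,\mathcal V_1$ are locally Lipschitz in $(Y,\rho^2)$.

\emph{Step 3: existence.} Given $(\bar\rho,\nu)$, take $\alpha=1/\bar\rho$ if $\bar\rho>0$ and $\alpha=L^{1/4}$ otherwise. For large $L$, choose ResNet layers with $2\beta_\ell^2-\beta_\ell^4=\alpha^2\int_{(\ell-1)h}^{\ell h}\nu$. Then $\varepsilon\to0$. The interpolants of $(Y_\ell)$ are bounded and uniformly Lipschitz. By~\eqref{eq:euler}, any limit point solves~\eqref{eq:ode}--\eqref{eq:bc}. It inherits the bounds of Step~1.

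\emph{Step 4: uniqueness and error bound.} Let group $2t$ consist of the entries of $(C,\hat F)$ whose latest time index is $t$. Let group $2t+1$ be the same for $(D,\hat B)$. By Lem.~\ref{lem:form}(b) and the strict causality of $C$, the equations of a group involve only that group and earlier ones. Even groups have fixed values at $z=0$. The value of an odd group at $z=1$ is a locally Lipschitz function of earlier groups. Gr\"onwall's lemma, applied to one group after another, proves uniqueness.

The solution, sampled at $z=\ell h$, satisfies~\eqref{eq:euler} with $\bar\rho$ and $\bar\nu_\ell=\int_{(\ell-1)h}^{\ell h}\nu$ in place of $\rho$ and $\nu_\ell$. The map $z\mapsto\mathcal V_1(Y(z))$ is Lipschitz. By summation by parts, the sum of $(\nu_\ell-\bar\nu_\ell)\mathcal V_1(Y(\ell h))$ over any interval of layers is $O(\max_v|\sum_{j\le v}(\nu_j-\bar\nu_j)|)$. The discrete Gr\"onwall lemma, again group by group, gives (ii).

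\emph{Step 5: the invariant.} In the setting of (iii), extract a subsequence along which $1/\alpha\to\bar\rho$ and the step functions $z\mapsto L\nu_{\lceil zL\rceil}$ converge weak-$*$ in $L^\infty$ to some $\nu$. Prop.~\ref{prop:angle} gives~\eqref{eq:profile}. This relation determines $\bar\rho=S(0^+)$ and, by differentiation, $\nu$ almost everywhere. So the whole sequence converges, and the bound in (ii) tends to zero.

For (iv), both blocks have $Q_{00}=0$, hence $D_{00}=0$. The system then gives $B_{00}=|r(0)|^2$ and
\[
C_{10}'=P_{10},\qquad X_{10}=B_{00}C_{10},\qquad F_{11}-F_{00}=B_{00}\Big(\bar\rho^2C_{10}^2+\int_0^z\nu C_{10}^2\Big).
\]
For linear blocks, $P_{10}=-\tau|x|^2$. For perceptrons,
\[
P_{10}=-\tau\E\big[\sigma(\pi_1)\sigma(\pi_0)+|x|^2\sigma'(\pi_1)\sigma'(\pi_0)\big],
\]
which is negative for small $\tau$ because $\pi_1-\pi_0=O(\tau)$ in $L^2$. So $|C_{10}(z)|\asymp\tau z$. We recover $\bar\rho$ by letting $z\to0$, and then $\nu$ by differentiating.
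\end{proof}

\subsection{Estimates at all times}
\begin{proof}[Proof of Lem.~\ref{lem:two}]
Let $\mathcal S=\mathcal S_{\mu_1}$ and $\kappa=c_0\gamma/(2+2\delta_0)\le1$. By~\eqref{eq:S} and monotonicity, $\mathcal S(-w)\ge\exp(\kappa w)$ for all $w\in(0,1)$ where it is defined. For $s>0$, write $\Psi_H(s)=-\psi_H(-s)\in(0,1)$. If $w=\Psi_H(s)$, then $\mathcal S_H(-w)=(1-w)s/w$.

(a) For $\ell\in[0:v-1]$, let
\[
H_\ell=J_{v,\ell}^*\Big(\sum_{j=\ell+1}^vJ_{v,j}J_{v,j}^*\Big)^{-1}J_{v,\ell}.
\]
By Cauchy--Schwarz, it suffices to prove $\tr H_0\lesssim1/(v+\gamma v^2)$. The sum is at least the identity, so $\tr H_0\le1$ and we may assume $v\ge3$. The Woodbury identity gives $H_{\ell-1}=a_\ell^*H_\ell(1+H_\ell)^{-1}a_\ell$, where $H_\ell$ is free from $a_\ell$.

Fix $s_0>0$ and define recursively
\[
w_\ell=\Psi_{H_\ell}(s_\ell),\qquad q_\ell=w_\ell/s_\ell,\qquad s_{\ell+1}=1+s_\ell/\mathcal S(-w_\ell).
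\]
Multiplicativity gives $w_{\ell-1}=\Psi_{H_\ell(1+H_\ell)^{-1}}(s_\ell-1)=\frac{s_\ell-1}{s_\ell}w_\ell$. Therefore, for $\ell\in[1:v-1]$,
\[
q_\ell=q_{\ell-1}\mathcal S(-w_{\ell-1})\ge q_{\ell-1}(1+\kappa w_{\ell-1}),\qquad w_\ell=w_{\ell-1}+q_\ell<1 .
\]
In particular $w_\ell\ge\ell q_0$, so $q_0\le1/(v-1)$.

Moreover, $q_{\ell+1}-q_\ell\ge\kappa w_\ell(w_\ell-w_{\ell-1})\ge\frac\kappa2(w_\ell^2-w_{\ell-1}^2)$. For $s_0\le1$ we have $q_1\ge w_0\ge\kappa w_0^2/2$, hence $q_{\ell+1}\ge\kappa w_\ell^2/2$. It follows that $1/w_\ell-1/w_{\ell+1}\ge\kappa/3$, and so
\[
\frac1{\ell q_0}\ge\frac1{w_\ell}\ge\frac{\kappa(v-1-\ell)}3 .
\]
Taking $\ell=\lfloor(v-1)/2\rfloor$ gives $\gamma v^2q_0\lesssim1$. Finally, $q_0\to\tr H_0$ as $s_0\to0$.

(b) For any $e'\in\Hh$,
\[
\alpha|\langle e,g\rangle|\le\alpha\|e'\|\|g\|+\Big(h\sum_\ell\|J_{L,\ell}^*(e-e')\|^2\Big)^{1/2}\Big(h\sum_\ell\|\zeta_\ell\|^2\Big)^{1/2}.
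\]
By Prop.~\ref{prop:angle}, $1+\gamma L/8\le\alpha^2\le1+\gamma L$. Fix $\eta\in(0,1)$. If $\gamma L\le(1+\delta_0)\eta^{-3}$, take $e'=e$.

Otherwise $L\ge\eta^{-3}$. Set $p=\lceil\eta^2L\rceil$, $H=J_{L,L-p}J_{L,L-p}^*$, $s=\eta\gamma p\ge1$ and $e'=H(s+H)^{-1}e$. Then $\|e'\|^2\le1/s$, so $\alpha\|e'\|\lesssim\eta^{-3/2}$. For $\ell\le L-p$, freeness gives
\[
\|J_{L,\ell}^*(e-e')\|^2=\tr[H(1+H/s)^{-2}]\le sw,\qquad w=\Psi_H(1/s).
\]
Here $sw=(1-w)\mathcal S(-w)^{-p}\le1/(\kappa pw)$, so $sw\lesssim\sqrt\eta$. For the remaining $p\le2\eta^2L$ layers, Lem.~\ref{lem:norm} bounds the same squared norm by $O(1+(1+\gamma p)/s)=O(1/\eta)$. The average over all layers is thus $O(\sqrt\eta)$. It remains to choose $\eta$ small in terms of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:alltime}]
Equip the parameters with the norm $\|U\|^2=h\sum_\ell\|U_\ell\|_{\rm HS}^2$. Training is GD with step $\tau$ for this norm. Let $g_L=e$ and $g_{\ell-1}=(a_\ell+\rho hU_\ell)^*g_\ell$, so that $b_{\ell,i}=r_ig_\ell$. With $\bar x=\sum_ir_ix_i$,
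\begin{equation}\label{eq:grad}
\|\nabla\Ll\|^2=h\sum_\ell\|g_\ell\|^2\|f_{\ell-1}(\bar x)\|^2 .
\end{equation}
The residuals are a linear function of the inputs, so $|\bar x|\asymp|r|\asymp\sqrt\Ll$.

\emph{Step 1: bounds on balls.} Put $\omega(v)=\rho^2h(v+\gamma v^2)$, so that $1\le\omega(L)\le8$. Expand the products of the $a_\ell+\rho hU_\ell$ in powers of $U$. Lem.~\ref{lem:norm} and $h\sum_{\ell\le v}\|U_\ell\|\le\sqrt{vh}\,\|U\|$ give
\begin{equation}\label{eq:dyson}
\|f_v(x)-J_{v,0}f_0(x)\|\le\big(\exp O(\sqrt{\omega(v)}\|U\|)-1\big)|x| .
\end{equation}
Likewise, $\|g_v-J_{L,v}^*e\|\le\exp O(\|U\|)-1$.

In the expansion of $y(x)$, the constant term is zero. The term containing $U_{\ell_1},\dots,U_{\ell_p}$ is at most $O(1)^p|x|\prod_jh\|U_{\ell_j}\|$, because the two outer Jacobians act on $e$ and $f_0(x)$ and preserve their norms. Hence $f_v$, $g_v$, $y$ and their first two derivatives in $U$ are bounded on every ball, uniformly in $L$.

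\emph{Step 2: a gradient inequality.} Fix $v$ and put $\Gamma^2=h\sum_{\ell=1}^v\|g_\ell\|^2$. For $\ell\le v$,
\[
g_\ell=J_{v,\ell}^*g_v+\rho h\sum_{j=\ell+1}^vJ_{j-1,\ell}^*U_j^*g_j .
\]
By Lem.~\ref{lem:norm}, $(h\sum_{\ell=1}^v\|J_{v,\ell}^*g_v\|^2)^{1/2}\lesssim\Gamma(1+\sqrt{\omega(v)}\|U\|)$. The same identity at $\ell=0$ gives
\[
y(x)=\alpha\langle g_v,J_{v,0}f_0(x)\rangle+h\sum_{j\le v}\langle g_j,U_jJ_{j-1,0}f_0(x)\rangle .
\]
Lem.~\ref{lem:two}(a) now yields $|y(x)|\lesssim|x|\,\Gamma\,(\omega(v)^{-1/2}+\|U\|)$.

Choose the smallest $v$ with $\omega(v)\ge c_1/(1+\|U\|)^2$, where $c_1$ is a small constant. By~\eqref{eq:dyson}, $\|f_{\ell-1}(\bar x)\|\ge|\bar x|/2$ for all $\ell\le v$. So~\eqref{eq:grad} gives
\begin{equation}\label{eq:PL}
\|\nabla\Ll\|\gtrsim\frac{\max_i|y_i|}{1+\|U\|}\sqrt\Ll .
\end{equation}
On a small ball $\|U\|\le c_2$, Step~1 gives directly $\|\nabla\Ll\|\gtrsim\sqrt\Ll$.

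\emph{Step 3: convergence.} Let $s_t$ be the length of the path up to step $t$. Consider the steps up to which the descent inequality $\Ll(t+1)\le\Ll(t)-\frac\tau2\|\nabla\Ll(t)\|^2$ has always held. For these steps,
\[
\sqrt{\Ll(t)}-\sqrt{\Ll(t+1)}\ge\frac{\|\nabla\Ll(t)\|}{4\sqrt{\Ll(t)}}(s_{t+1}-s_t).
\]
Once $s_t>c_2$, the quantity $\sqrt\Ll$ has dropped by a constant. Since $y(0)=0$, we have $\max_i|y_i|\gtrsim1$ from then on. By~\eqref{eq:PL}, $\|\nabla\Ll(t)\|\ge c_3\sqrt{\Ll(t)}/(1+s_t)$ at all these steps. Summing gives
\[
\log(1+s_{t+1})\le4\sqrt{\Ll(0)}/c_3=:\log R .
\]
Choose $\tau_0$ so that $\tau_0\|\nabla\Ll\|\le1$ and $\tau_0\|\nabla^2\Ll\|\le1$ on the ball of radius $R+1$. By induction, the descent inequality holds at every step and $\|U(t)\|\le R$. Thus $\|\nabla\Ll(t)\|\asymp|r(t)|$ for all $t$. This proves (i), and shows that $U(t)$ converges geometrically, uniformly in $L$.

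\emph{Step 4: the angle.} With $\dot U=-\nabla\Ll$, the chain rule gives $\alpha\sum_ir_i\langle e,\dot f_{L,i}\rangle=-\|\nabla\Ll\|^2$. Hence
\[
\alpha\cos\theta_L(t)\asymp|r|/\max_i\|\dot f_{L,i}\| ,
\]
and $\alpha|\langle e,\dot f_{L,i}\rangle|\gtrsim|r|$ for some $i$. Step~1 gives $\|\dot f_{\ell,i}\|\lesssim|r|$. Also, $\dot f_{L,i}=\rho h\sum_\ell J_{L,\ell}\zeta_\ell$ with
\[
\zeta_\ell=\dot U_\ell f_{\ell-1,i}+U_\ell\dot f_{\ell-1,i},\qquad h\sum_\ell\|\zeta_\ell\|^2\lesssim|r|^2 .
\]
Lem.~\ref{lem:two}(b) with a small fixed $\epsilon$ gives $\|\dot f_{L,i}\|\gtrsim|r|$, which proves (ii).

For (iii), take $i$ with $y_i^*\ne0$ and apply the same lemma to $g=f_{L,i}(\infty)-f_{L,i}(0)$. Here $\zeta_\ell=U_\ell(\infty)f_{\ell-1,i}(\infty)$ and $\alpha\langle e,g\rangle=y_i^*$.

\emph{Step 5: uniformity in time.} By Step~1, the observables at times $(t,s)$ are Lipschitz functions of $(U(t),U(s))$, uniformly in $L$. For $X_\ell$, this holds because $\alpha\langle f_\ell(t),g_\ell(s)\rangle$ is the output of the network that uses $U(t)$ up to layer $\ell$ and $U(s)$ above it. So the observables are within $O((1-c\tau)^{T/2})$ of their values at times $(\min(t,T),\min(s,T))$. Apply Thm.~\ref{thm:main}(iii) at horizon $T$, then let $T\to\infty$.
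\end{proof}

\end{document}
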